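\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\lag}{\mathcal{L}_\rho}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}_{\K}}
\newcommand{\kout}{k_{\mathrm{out}}}
\newcommand{\kin}{k_{\mathrm{in}}}

\title{A short convergence proof for the inexact (augmented)\\
dual first order algorithm of DuQuad}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the complexity estimates of
Necoara and Patrascu for DuQuad, a solver that applies inexact (fast)
gradient steps to the (augmented) dual of a convex quadratic program.
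The proof never differentiates the dual function and quotes no
convergence theorem for the outer iteration. A midpoint inequality
controls one inexact step. One telescoping sum then bounds the dual gap,
the multipliers, the primal objective and the infeasibility, for both
methods and both Lagrangians. It follows that the last primal iterate is
$\sqrt\epsilon$-optimal and the average of primal iterates is
$\epsilon$-optimal, with the original step size, inner accuracy and
number of outer iterations. The total complexity estimate reduces to a
scalar quadratic inequality and the textbook rate of the inner solver.

\medskip
\noindent\textbf{Keywords} Convex quadratic programming $\cdot$
augmented Lagrangian $\cdot$ inexact first order methods $\cdot$
primal recovery
\end{abstract}

\section{Introduction}

Convex quadratic programs (QP) in embedded control often have to be
solved with little more than matrix-vector products. Dual first order
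methods suit this task: they price the difficult constraints with
multipliers and solve the remaining inner problems approximately. For
their solver DuQuad, Necoara and Patrascu \cite{NP15} determined how
accurate the inner solutions must be, and how many iterations are needed,
to recover an approximate primal solution. Their main result has three
parts, on the last primal iterate \cite[Theorem 2]{NP15}, on an average
of primal iterates \cite[Theorems 3 and 4]{NP15}, and on the total work
\cite[Theorem 5]{NP15}. The existing proofs draw on three groups of tools.

\medskip\noindent\textit{Inexact oracles.}
One shows that the dual function has a Lipschitz gradient, compares an
approximate inner solution with the exact one, and derives a perturbed
descent lemma \cite{DGN14,NN13,NP15,NPG15}. The theory of Devolder,
Glineur and Nesterov \cite{DGN14} then supplies the dual rate.

\medskip\noindent\textit{Primal averaging.}
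In \cite{NP15,NPG15,NPN15} the gradient and fast gradient methods are
analyzed separately; for the latter, \cite{NP15} imports an estimate going
back to Tseng \cite{Tse08}. The shortest arguments we know cover special
cases. Chernov, Dvurechensky and Gasnikov \cite{CDG16} treat exact inner
solutions and a strongly convex objective, starting from a quoted
estimate for the fast gradient method. Xu \cite{Xu17} avoids dual
smoothness, for the augmented Lagrangian method without outer
acceleration. Both obtain an inequality for every comparison multiplier
and then optimize that multiplier over a ball.

\medskip\noindent\textit{Last iterate estimates.}
The dual gap is turned into a primal error through cocoercivity of the
dual gradient \cite{NP15} or strong convexity of the objective
\cite{NPN15}. For summable inner errors, Liu, Liu and Ma \cite{LLM16}
bound the residual by the dual ascent achieved in one step, an idea we
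use as well.

\medskip\noindent\textit{Contributions.}
We prove all three parts of the result of \cite{NP15}. We need no formula
for the dual gradient, no Lipschitz or cocoercivity property of it, no
bound on the gradient error, and no imported result on the outer
iteration. The simplification has two sources. First, the only place
where curvature enters is a comparison with the midpoint of two primal
points (Lemma~\ref{lem:move}). Second, we absorb the dual projection into
the slack variable, so that the dual step is itself the constraint
residual (Lemma~\ref{lem:step}). The squared norm that telescopes is then
a penalty on the infeasibility of the primal average. Thus a single sum,
with no comparison multiplier, replaces the separate arguments for each
method and each error measure (Theorem~\ref{thm:main}).

Several ingredients are known. The statement of Lemma~\ref{lem:move} is
the inexact descent lemma of \cite{DGN14} and \cite[Lemma 2]{NP15}; we
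prove it by the classical parallelogram argument. The auxiliary sequence
and the weights in Theorem~\ref{thm:main} come from \cite{BT09,Tse08}.
Inequality \eqref{eq:master} is of excessive gap type \cite{Nes05};
related inequalities yield feasibility bounds for other algorithms in
\cite{NS08,PNT15,TND12}. That a large penalty parameter leaves only one
outer iteration is noted in \cite[Remark 1]{NPG15}; see also \cite{Xu17}.

\medskip\noindent\textit{Contents.}
Section~\ref{sec:problem} fixes the setting and Section~\ref{sec:dual}
proves the basic inequality. Section~\ref{sec:primal} deduces the primal
estimates, and Section~\ref{sec:total} counts the total work.

\medskip\noindent\textit{Notation.}
Vector norms are Euclidean and matrix norms are spectral. We write
$[y]_C$ for the projection of $y$ onto a closed convex set $C$,
$\dist(y)=\norm{y-[y]_\K}$, and $\log_+=\max\{\log,0\}$. The polar of a
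cone $\K$ is $\K^\circ=\{\lambda:\ip{\lambda}{s}\le0\ \forall s\in\K\}$.

\section{Problem formulation}\label{sec:problem}

We study the feasible QP
\begin{equation}\label{eq:qp}
F^*=\min_{u\in U}\Big\{F(u)=\tfrac12u^TQu+q^Tu\;:\;Gu+g\in\K\Big\},
\end{equation}
where $Q\succeq0$, $0\ne G\in\R^{p\times n}$, the set $U$ is compact and
convex with diameter $D_U>0$, and $\K$ is a closed convex cone. In
\cite{NP15}, $U$ is a box and $\K$ is $\{0\}$ or $\R^p_-$. There are two
settings:
\begin{center}
\begin{tabular}{llllll}
\textbf{Case 1}: & $Q\succ0$, & $\rho=0$, & $X=U\times\{0\}$, &
$\K_d=\K^\circ$, & $L=\norm{G}^2/\lambda_{\min}(Q)$;\\[3pt]
\textbf{Case 2}: & $Q\succeq0$, & $\rho>0$, & $X=U\times\K$, &
$\K_d=\R^p$, & $L=1/\rho$.
\end{tabular}
\end{center}
For $x=(u,s)\in X$ and $\lambda\in\R^p$ put
\[
r(x)=Gu+g-s,\qquad f(x)=F(u)+\tfrac\rho2\norm{r(x)}^2,\qquad
\ell(x,\lambda)=f(x)+\ip{\lambda}{r(x)}.
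\]
The (augmented) Lagrangian $\lag(u,\lambda)$ is the minimum of $\ell$ over
the slack $s$. It is attained at $s(u,\lambda)=0$ in Case 1 and at
$s(u,\lambda)=[Gu+g+\lambda/\rho]_\K$ in Case 2. The dual function and the
dual gap are
\[
d(\lambda)=\min_{u\in U}\lag(u,\lambda)=\min_{x\in X}\ell(x,\lambda),
\qquad \Delta(\lambda)=F^*-d(\lambda).
\]
Let $u^*$ solve \eqref{eq:qp}, and set $x^*=(u^*,0)$ in Case 1 and
$x^*=(u^*,Gu^*+g)$ in Case 2. Then $f(x^*)=F^*$ and
$\ell(x^*,\lambda)\le F^*$ for $\lambda\in\K_d$, so the convex function
$\Delta$ is nonnegative on $\K_d$.

As in \cite{NP15}, we assume that $\Delta(\lambda^*)=0$ for some
$\lambda^*\in\K_d$. We fix $R>0$ with $\norm{\lambda^*}\le R$. The
constants $L$ and $R$, and the inner accuracy $\delta$ below, correspond
to $L_{\rm d}$, $\mathcal R_{\rm d}$ and $\epsilon_{\rm in}$ in \cite{NP15}.

We use two elementary facts. The first is the multiplier inequality:
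\begin{equation}\label{eq:mult}
u\in U,\quad Gu+g-v\in\K\quad\Longrightarrow\quad
F(u)-F^*\ge-\ip{\lambda^*}{v}.
\end{equation}
To check it, put $s=Gu+g-v$. In Case 1,
$F^*\le F(u)+\ip{\lambda^*}{v+s}$ and $\ip{\lambda^*}{s}\le0$. In Case 2,
evaluating $\ell(\cdot,\lambda^*)\ge F^*$ at $(1-t)x^*+t(u,s)$ gives
$t(F(u)-F^*+\ip{\lambda^*}{v})+\frac\rho2t^2\norm v^2\ge0$; divide by $t$
and let $t\downarrow0$.

The second is the midpoint inequality:
\begin{equation}\label{eq:mid}
\ell(x,\mu)+\ell(x',\mu)-2\,\ell\big(\tfrac{x+x'}2,\mu\big)
\ge\frac1{4L}\norm{r(x)-r(x')}^2
\qquad\forall x,x'\in X,\ \mu\in\R^p.
\end{equation}
Indeed, the left side equals
$\frac14(u-u')^TQ(u-u')+\frac\rho4\norm{r(x)-r(x')}^2$. The first term
suffices in Case 1 and the second in Case 2.

\subsection{First order methods for the inner problem}

The following textbook rates are needed only to count inner iterations
in Section~\ref{sec:total}. Let $\phi$ be convex with $M$-Lipschitz
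gradient and strong convexity constant $\sigma\ge0$, and let $w^*$
minimize it over $U$. From any $w^0=y^1\in U$, the fast gradient method
iterates
\[
w^i=[y^i-\nabla\phi(y^i)/M]_U,\qquad y^{i+1}=w^i+\beta_i(w^i-w^{i-1}).
\]
If $\sigma>0$, then $\beta_i=(1-\tau)/(1+\tau)$ with
$\tau=\sqrt{\sigma/M}$. If $\sigma=0$, then
$\beta_i=(\theta_i-1)/\theta_{i+1}$, where
\begin{equation}\label{eq:theta}
\theta_1=1,\qquad \theta_{i+1}=\tfrac12\Big(1+\sqrt{1+4\theta_i^2}\Big).
\end{equation}

\begin{lemma}[\cite{Bec17,BT09}]\label{lem:inner}
For $\delta>0$, the method reaches $\phi(w^i)-\phi(w^*)\le\delta$ at
iteration
\[
\kin=\begin{cases}
\big\lceil\sqrt{2MD_U^2/\delta}\,\big\rceil&\text{if }\sigma=0,\\[3pt]
1+\big\lceil\sqrt{M/\sigma}\,\log_+(MD_U^2/\delta)\big\rceil&\text{if }\sigma>0.
\end{cases}
\]
\end{lemma}

\noindent For $\sigma=0$ this is the bound
$\phi(w^i)-\phi(w^*)\le2MD_U^2/(i+1)^2$ of \cite[Theorem 4.4]{BT09}. For
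$\sigma>0$ it is the contraction $V_{i+1}\le(1-\tau)V_i$ of
$V_i=\phi(w^i)-\phi(w^*)+\frac M2\norm{w^i-(1-\tau)w^{i-1}-\tau w^*}^2$
\cite[proof of Theorem 10.42]{Bec17}. Here $V_1\le MD_U^2$, by the
previous bound with $i=1$ and the convexity of $U$.

\section{Inexact (augmented) dual first order methods}\label{sec:dual}

We begin by showing that an approximate inner solution at one multiplier
remains an approximate solution at nearby multipliers.

\begin{lemma}\label{lem:move}
If $x\in X$ and $\ell(x,\mu)\le d(\mu)+\delta$, then
\[
\ell(x,\lambda)\le d(\lambda)+L\norm{\lambda-\mu}^2+2\delta
\qquad\forall\lambda\in\R^p.
\]
\end{lemma}

\begin{proof}
Let $x'\in X$ and $e=r(x)-r(x')$. The value of $\ell(\cdot,\mu)$ at the
midpoint of $x$ and $x'$ is at least $\ell(x,\mu)-\delta$, so
\eqref{eq:mid} gives $\ell(x,\mu)-\ell(x',\mu)\le2\delta-\norm e^2/(4L)$.
Therefore
\[
\ell(x,\lambda)-\ell(x',\lambda)
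\le2\delta-\frac{\norm e^2}{4L}+\ip{\lambda-\mu}{e}
\le2\delta+L\norm{\lambda-\mu}^2.\qedhere
\]
\end{proof}

A \emph{step} from $\mu\in\R^p$ picks any $\bar u=\bar u(\mu)\in U$ with
$\lag(\bar u,\mu)\le d(\mu)+\delta$, sets $\bar x=(\bar u,s(\bar u,\mu))$,
and returns
\[
\mu^+=\Big[\mu+\frac1{2L}r(\bar x)\Big]_{\K_d}.
\]
Its \emph{value} is $\bar f=f(\bar x)\ge F(\bar u)$ and its
\emph{residual} is $v=2L(\mu^+-\mu)$.

\begin{lemma}\label{lem:step}
Every step satisfies
\begin{align}
&G\bar u+g-v\in\K,\label{eq:a}\\
&d(\nu)\le\bar f+\ip{\nu}{v}\qquad\forall\nu\in\K_d,\label{eq:b}\\
&\bar f+L\norm{\mu^+}^2-L\norm{\mu}^2\le d(\mu^+)+2\delta.\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
Let $h=r(\bar x)-v$. In Case 2, $h=0$. In Case 1, $h/(2L)$ is the part
removed by a projection onto $\K^\circ$, so $h\in\K$ and
$\ip{\mu^+}{h}=0$. In both cases $G\bar u+g-v=s(\bar u,\mu)+h\in\K$.
Moreover, $\ell(\bar x,\nu)\le\bar f+\ip{\nu}{v}$ for $\nu\in\K_d$, with
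equality at $\nu=\mu^+$. The inequality gives \eqref{eq:b}. The equality
and Lemma~\ref{lem:move} give
$\bar f+\ip{\mu^+}{v}-L\norm{\mu^+-\mu}^2\le d(\mu^+)+2\delta$, which is
\eqref{eq:c}.
\end{proof}

In this notation the algorithm analyzed in \cite{NP15} reads as follows.
\begin{center}
\fbox{\parbox{10cm}{
\begin{center}\textbf{Algorithm DFOM}\end{center}
Start from $\lambda^0=\mu^1=0$. For $k\ge1$:
\begin{enumerate}
\item take a step from $\mu^k$, and set $\bar u^k=\bar u(\mu^k)$,
$\lambda^k=(\mu^k)^+$;
\item set $\mu^{k+1}=\lambda^k+\frac{\theta_k-1}{\theta_{k+1}}
(\lambda^k-\lambda^{k-1})$.
\end{enumerate}}}
\end{center}
The gradient method \textbf{DGM} takes $\theta_k=1$. The fast gradient
method \textbf{DFGM} takes $\theta_k$ from \eqref{eq:theta}, so that
$\theta_k^2-\theta_k=\theta_{k-1}^2$ with $\theta_0=0$. Let $f_j$ and $v^j$
be the value and the residual of step $j$, and define
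\[
S_k=\sum_{j=1}^k\theta_j,\qquad
\hat u^k=\frac1{S_k}\sum_{j=1}^k\theta_j\bar u^j,\qquad
z^k=\frac1{2L}\sum_{j=1}^k\theta_jv^j,\qquad z^0=0.
\]
Averaging \eqref{eq:a} shows that $z^k$ measures the infeasibility of
$\hat u^k$:
\begin{equation}\label{eq:feas}
G\hat u^k+g-\frac{2L}{S_k}z^k\in\K.
\end{equation}
Finally, let $W_k=\frac1k\sum_{j=1}^k\Delta(\lambda^j)$ for \textbf{DGM}
and $W_k=\Delta(\lambda^k)$ for \textbf{DFGM}. In both cases $W_k\ge0$.

\begin{theorem}\label{thm:main}
For both methods, in both cases, and for all $k\ge1$,
\begin{align}
F(\hat u^k)-F^*+\frac L{S_k}\norm{z^k}^2+W_k&\le2\theta_k\delta,
\label{eq:master}\\
\frac L{S_k}\norm{z^k-\lambda^*}^2+W_k&\le\frac{LR^2}{S_k}+2\theta_k\delta.
\label{eq:dual}
\end{align}
\end{theorem}

\begin{proof}
For $j\ge1$ we have
\begin{equation}\label{eq:z}
z^{j-1}=\theta_j\mu^j-(\theta_j-1)\lambda^{j-1},\qquad
z^j=\theta_j\lambda^j-(\theta_j-1)\lambda^{j-1}.
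\end{equation}
Indeed, the first identity holds for $j=1$. Adding
$\theta_j(\lambda^j-\mu^j)$ to it gives the second, and the definition of
$\mu^{j+1}$ turns the second into the first for $j+1$. Now expand the
squares, then apply \eqref{eq:c}, and \eqref{eq:b} with $\nu=\lambda^{j-1}$:
\begin{align*}
L\norm{z^j}^2-L\norm{z^{j-1}}^2
&=\theta_j^2\big(L\norm{\lambda^j}^2-L\norm{\mu^j}^2\big)
-(\theta_j^2-\theta_j)\ip{\lambda^{j-1}}{v^j}\\
&\le\theta_j^2\big(d(\lambda^j)-f_j+2\delta\big)
-(\theta_j^2-\theta_j)\big(d(\lambda^{j-1})-f_j\big)\\
&=\theta_j(F^*-f_j)+2\theta_j^2\delta
-\big[\theta_j^2\Delta(\lambda^j)-(\theta_j^2-\theta_j)\Delta(\lambda^{j-1})\big].
\end{align*}
Sum over $j\le k$. The brackets add up to $S_kW_k$: this is immediate for
\textbf{DGM}, while for \textbf{DFGM} they telescope and $S_k=\theta_k^2$.
Since $\sum_j\theta_jf_j\ge S_kF(\hat u^k)$ by convexity, and
$\sum_j\theta_j^2\le\theta_kS_k$, we obtain \eqref{eq:master}.

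By \eqref{eq:mult} and \eqref{eq:feas},
$F(\hat u^k)-F^*\ge-\frac{2L}{S_k}\ip{\lambda^*}{z^k}$. Insert this in
\eqref{eq:master} and complete the square to get \eqref{eq:dual}.
\end{proof}

\subsection{How to choose the inner accuracy}

Let $\epsilon>0$ and $\kappa=8LR^2/\epsilon$. As in \cite{NP15}, we assume
$\kappa\ge1$, so that at least one outer iteration is made. We take the
parameters of \cite[(18)]{NP15}, with the iteration counts rounded down:
\begin{equation}\label{eq:param}
(\delta,\kout)=\begin{cases}
\big(\epsilon/4,\ \lfloor\kappa\rfloor\big)&\text{for \textbf{DGM}},\\[2pt]
\big(\epsilon/(4\sqrt\kappa),\ \lfloor\sqrt\kappa\rfloor\big)&\text{for \textbf{DFGM}}.
\end{cases}
\end{equation}
The sequence \eqref{eq:theta} has increments in $[\frac12,1]$, so
$\frac{k+1}2\le\theta_k\le k$. Hence, for both methods and $k=\kout$,
\begin{equation}\label{eq:size}
\kappa/4\le S_k\le\kappa,\qquad \delta\le\theta_k\delta\le\epsilon/4.
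\end{equation}
For $j\le k$, \eqref{eq:dual} now gives
$\norm{z^j-\lambda^*}^2\le R^2+\kappa\epsilon/(2L)=5R^2$. By \eqref{eq:z},
$\lambda^j$ is a convex combination of $\lambda^{j-1}$ and $z^j$, so it
obeys the same bound. Together with \eqref{eq:dual} for $W_k$, this yields
\begin{equation}\label{eq:end}
W_{\kout}\le\epsilon,\qquad
\norm{\lambda^j-\lambda^*}^2\le5R^2\quad(0\le j\le\kout).
\end{equation}

\section{How to recover an approximate primal solution}\label{sec:primal}

In \cite{NP15}, a point $u\in U$ is called $\eta$-primal optimal when
$\dist(Gu+g)$ and $|F(u)-F^*|$ are both $\mathcal O(\eta)$. We give
explicit constants throughout.

\subsection{Accuracy $\sqrt\epsilon$ in the last primal iterate}

Let $k=\kout$. The last primal iterate is $\bar u(\bar\lambda)$, where
$\bar\lambda$ is the final multiplier. For \textbf{DFGM},
$\bar\lambda=\lambda^k$. For \textbf{DGM}, \cite[Section 3]{NP15} redefines
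it as $\bar\lambda=\hat\lambda^+$, with
$\hat\lambda=\frac1{k+1}\sum_{j=0}^k\lambda^j$. The next statement is
\cite[Theorem 2]{NP15}.

\begin{theorem}\label{thm:last}
With the parameters \eqref{eq:param}, the point $u=\bar u(\bar\lambda)$
satisfies
\[
\dist(Gu+g)\le\sqrt{7L\epsilon},\qquad
|F(u)-F^*|\le4R\sqrt{7L\epsilon}+\epsilon/2.
\]
\end{theorem}

\begin{proof}
Consider any step from a point $\mu\in\K_d$. Since
$L\norm{\mu^+}^2-L\norm\mu^2\ge\ip{\mu}{v}$, relations \eqref{eq:a},
\eqref{eq:mult} and \eqref{eq:c} give
\begin{equation}\label{eq:res}
\dist(G\bar u+g)\le\norm v,\qquad
-R\norm v\le F(\bar u)-F^*\le\norm\mu\norm v+2\delta.
\end{equation}
Adding \eqref{eq:b} and \eqref{eq:c} gives
\begin{equation}\label{eq:three}
\Delta(\mu^+)+L\norm{\mu^+-\nu}^2\le\Delta(\nu)+L\norm{\mu-\nu}^2+2\delta
\qquad\forall\nu\in\K_d.
\end{equation}
With $\nu=\mu$ this shows $\norm v^2\le4L(\Delta(\mu)+2\delta)$. As
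$2\delta\le\epsilon/2$, it suffices to prove
\[
\Delta(\bar\lambda)\le5\epsilon/4\qquad\text{and}\qquad
\norm{\bar\lambda-\lambda^*}\le3R.
\]
For \textbf{DFGM} both follow from \eqref{eq:end}. For \textbf{DGM},
Lemma~\ref{lem:move} with $(x,\mu,\lambda,\delta)=(x^*,\lambda^*,0,0)$
gives $\Delta(0)\le LR^2$. By convexity, \eqref{eq:dual} and \eqref{eq:end},
\[
\Delta(\hat\lambda)\le\frac{2LR^2}{k+1}+2\delta\le\frac{3\epsilon}4,
\qquad\norm{\hat\lambda-\lambda^*}^2\le5R^2.
\]
Apply \eqref{eq:three} to the step from $\hat\lambda$, once with
$\nu=\hat\lambda$ and once with $\nu=\lambda^*$. Since
$2\delta=\epsilon/2\le4LR^2$, the two required bounds follow.
\end{proof}

\subsection{Accuracy $\epsilon$ in the average of primal iterates}

The next statement contains \cite[Theorems 3 and 4]{NP15}.

\begin{theorem}\label{thm:avg}
For both methods and all $k\ge1$, with $\eta_k=4LR^2/S_k+2\theta_k\delta$,
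\[
\dist(G\hat u^k+g)\le\eta_k/R,\qquad
-\eta_k\le F(\hat u^k)-F^*\le2\theta_k\delta.
\]
With the parameters \eqref{eq:param} we have $\eta_{\kout}\le5\epsilon/2$,
so $\hat u^{\kout}$ is $\epsilon$-primal optimal.
\end{theorem}

\begin{proof}
The upper bound on $F(\hat u^k)$ is in \eqref{eq:master}. By
\eqref{eq:dual},
\[
\norm{z^k}\le R+\sqrt{R^2+2\theta_kS_k\delta/L}
\le2R+\frac{\theta_kS_k\delta}{LR},
\]
that is, $\frac{2L}{S_k}\norm{z^k}\le\eta_k/R$. Now use \eqref{eq:feas} and
\eqref{eq:mult}. The last claim follows from \eqref{eq:size}.
\end{proof}

For \textbf{DGM} with integer $\kappa$ one gets $\eta_{\kout}=\epsilon$.
The corresponding two-sided bounds in the proofs of \cite{NP15} are
$\epsilon$ for \textbf{DGM} and $3\epsilon$ for \textbf{DFGM}.

\subsection{Is it necessary to redefine the final multiplier?}

It is not. The following supplement covers the unmodified last iterate of
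\textbf{DGM} and is not used elsewhere. Its proof borrows from Shamir and
Zhang \cite{SZ13} the idea of taking iterates as comparison points.

\begin{proposition}
For \textbf{DGM}, Theorem~\ref{thm:last} also holds with
$\bar\lambda=\lambda^{\kout}$.
\end{proposition}

\begin{proof}
Let $k=\kout$, and let $\lambda^{k+1}$ and $v$ be the outcome and the
residual of the step made with $\bar u(\lambda^k)$. Put
\[
E_m=\Delta(\lambda^{k+1-m})-\Delta(\lambda^{k+1}),\quad
P_m=L\norm{\lambda^{k+1-m}-\lambda^{k+1}}^2,\quad
Y_m=P_m+\sum_{i=0}^{m-1}E_i.
\]
Let $1\le m\le k$. Summing \eqref{eq:three} over the last $m$ steps with
$\nu=\lambda^{k+1-m}$ gives $E_m\ge Y_m/m-2\delta$. Applying
\eqref{eq:three} to step $k+1-m$ with $\nu=\lambda^{k+1}$ gives
$P_{m+1}\ge P_m+E_m-2\delta$. Hence
\[
Y_{m+1}\ge Y_m+2E_m-2\delta\ge(1+2/m)Y_m-6\delta.
\]
If $Y_1>6\delta$, induction gives $Y_m\ge mY_1$. Then
$\Delta(\lambda^{k+1-m})\ge E_m>4\delta=\epsilon$ for all $1\le m\le k$,
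contradicting $W_k\le\epsilon$. So $\norm v^2=4LY_1\le6L\epsilon$, and
\eqref{eq:res} and \eqref{eq:end} finish the proof.
\end{proof}

\section{Total computational complexity}\label{sec:total}

The inner objective $\lag(\cdot,\mu)$ has a Lipschitz gradient with
constant $M=\lambda_{\max}(Q)+\rho\norm G^2$. Let $\sigma\ge0$ be a strong
convexity constant for it, valid for all $\mu$; for instance,
$\sigma=\lambda_{\min}(Q+\rho G^TG)$ if $\K=\{0\}$. An inner iteration costs
one projection onto $U$ and one gradient evaluation. The points in
Theorems~\ref{thm:last} and~\ref{thm:avg} thus cost at most
$(\kout+2)\kin$ inner iterations, with $\kin$ from Lemma~\ref{lem:inner}.

For the value of $\rho$ in \cite[Theorem 5]{NP15} there is a direct
argument that uses none of the results of Sections~\ref{sec:dual}
and~\ref{sec:primal}. It shows that the last iterate is then
$\epsilon$-optimal, rather than only $\sqrt\epsilon$-optimal.

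\begin{theorem}\label{thm:total}
In Case 2, let $\epsilon>0$, take $\rho=8R^2/\epsilon$ and the parameters
\eqref{eq:param}, and solve the inner problems as in Lemma~\ref{lem:inner}.
Then $u=\hat u^{\kout}$ and $u=\bar u(\lambda^{\kout})$ both satisfy
\[
\dist(Gu+g)\le\epsilon/R,\qquad|F(u)-F^*|\le\epsilon,
\]
and together they cost $2\kin$ inner iterations, with $\delta=\epsilon/4$.
Once $\epsilon$ is small enough that
\begin{equation}\label{eq:small}
\epsilon\,\lambda_{\max}(Q)\le\norm G^2R^2\qquad\text{and}\qquad
2\epsilon\le\norm GD_UR,
\end{equation}
this cost is at most
\[
k_{\rm total}=\begin{cases}
\Big\lfloor\dfrac{24\norm GD_UR}{\epsilon}\Big\rfloor&\text{if }\sigma=0,\\[10pt]
\Big\lfloor\dfrac{16\norm GR}{\sqrt{\sigma\epsilon}}
\log\dfrac{8\norm GD_UR}{\epsilon}\Big\rfloor&\text{if }\sigma>0.
\end{cases}
\]
\end{theorem}

\begin{proof}
Here $\kappa=1$. Both methods therefore have $\kout=1$ and
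$\delta=\epsilon/4$, and the two points are $\bar u(0)$ and
$\bar u(\lambda^1)$. Consider a step from $\mu$ with $\norm\mu\le cR$, and
put $t=R\norm{r(\bar x)}/\epsilon$, so that
$\dist(G\bar u+g)\le t\epsilon/R$. From \eqref{eq:mult} and
$\ell(\bar x,\mu)\le F^*+\epsilon/4$ we get
\[
-t\le\frac{F(\bar u)-F^*}{\epsilon}\le\frac14+ct-4t^2.
\]
For $\mu=0$ take $c=0$. This forces $t\le\frac12$, so
$\norm{\lambda^1}=\frac\rho2\norm{r(\bar x)}=4Rt\le2R$. For $\mu=\lambda^1$
we may then take $c=2$, which forces $t\le1$. In both cases the right side
is at most $\frac12$. This proves the accuracy bounds.

Now assume \eqref{eq:small} and let $T=\norm GD_UR/\epsilon\ge2$. Then
$M\le9\norm G^2R^2/\epsilon$ and $MD_U^2/\delta\le36T^2$. If $\sigma=0$,
then $\kin\le\sqrt{72}\,T+1\le12T$. If $\sigma>0$, let
$H=\norm GR/\sqrt{\sigma\epsilon}$. Then $1\le\sqrt{M/\sigma}\le3H$, and
\[
\kin\le2+6H\log(6T)\le6H\big(1+\log(6T)\big)\le8H\log(8T),
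\]
where the last inequality uses $T\ge2$. Since $2\kin$ is an integer, the
claim follows.
\end{proof}

The numbers $k_{\rm total}$ are those of \cite{NP15}. There they bound
$\kout\kin$, the cost of one inner problem, while here they cover two.
The redefined \textbf{DGM} point of Theorem~\ref{thm:last} would take a
third.

Some restriction like \eqref{eq:small} is necessary for these closed
forms. The normalization printed in \cite{NP15} is $R>1$, $\epsilon<1$ and
$\lambda_{\max}(Q)\ge\norm G^2$. With the last inequality reversed, it
implies the first condition in \eqref{eq:small}. As printed, it admits
$F(u)=u_1^2-2au_2$ on $U=[-1,1]^2$ with the constraint $au_2\le0$, where
$0<a\le1$ and $\epsilon=\frac12$. Then $R=2$, $\norm G=a$ and $\sigma=0$,
so $k_{\rm total}=0$ for small $a$, although the starting point $(1,0)$ has
inner error at least $1>\delta$. The bound $2\kin$ holds for every
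$\epsilon>0$ and every $Q\succeq0$.

\end{document}
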